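# The Rayleigh Quotient in Kernel Discriminant Analysis Measures the Perimeter of the Class Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rayleigh quotient of a population polynomial discriminant increases with the degree. We ask what this increase measures when two classes meet along a sharp boundary. For disjoint classes that share a boundary of finite perimeter in a bounded Lipschitz domain, the quotient is asymptotically linear in the degree, and its slope is the reciprocal of a weighted, affine-invariant perimeter. Area is measured through the Bernstein–Markov metric of the support, and the densities on the two sides enter through a logarithmic mean. The result follows from an exact asymptotic formula for weighted least squares polynomial approximation of functions of bounded variation in any dimension. We also find the limiting value of the discriminant on the boundary and its asymptotic error rate. The Gaussian kernel with a vanishing ridge penalty measures the same perimeter, whatever its bandwidth.

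## 1 Introduction

Kernel discriminant analysis chooses, from the function space of a kernel, the embedding with the largest ratio of between-class to within-class variation (Mika et al. 1999). Kim, Lee and Liang (2020) studied it at the population level. They expressed polynomial discriminants through the class moments and approximated the Gaussian discriminant by raising the degree $N$. To choose the degree, they plotted the maximal Rayleigh quotient $\lambda_N$ against $N$ and looked for saturation.

This paper concerns the geometric information in that plot. Suppose that the label is a function of the input and that the two classes touch along a surface $J$. Then $\lambda_N$ never saturates. How fast does it grow, and which features of $J$ determine the growth?

For data on a bounded domain $\Omega$, we show that

$$
\lim_{N\to\infty}\frac{N}{\lambda_N}=\frac1\pi\int_J \frac{w^+w^-\log(w^+/w^-)}{w^+-w^-}\;\delta^*(y,n)\,dS(y).
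$$

Here $w^\pm$ are the values of the mixture density on the two sides of $J$, and $n$ is the unit normal. The norm $\delta^*$ depends only on $\Omega$. For the unit ball, $\delta^*(y,n)=\sqrt{1-(y\cdot n)^2}$. Thus the difficulty of a boundary depends on its position and orientation in the support, as well as on its area. For overlapping classes, a similar integral over the jumps of the posterior probability governs the approach to saturation.

Perimeters have appeared in related problems. Graph cuts converge to weighted Euclidean perimeters when the bandwidth shrinks (Narayanan, Belkin and Niyogi 2006; García Trillos and Slepčev 2016). Gaussian surface area gives upper bounds for polynomial approximation (Klivans, O'Donnell and Servedio 2008). Poliakovsky (2018) showed that suitably scaled quadratic differences detect exactly the jumps of a function of bounded variation, a fact that we use. In our problem there is no shrinking bandwidth, and the local resolution is set by the shape of the whole support.

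The closest results in approximation theory are limit theorems of Bernstein's type, which replace polynomials of high degree by band-limited functions (Totik 2006; Ganzburg 2008; Gorbachev 2026). The versions known to us rescale about a single point. Orthogonal polynomials on an interval for a weight with a jump were analyzed by Foulquié Moreno, Martínez-Finkelshtein and Sousa (2011). To our knowledge, the exact approximation error for a surface of discontinuity in a general domain has not been found before, even for a constant weight. We borrow the use of normal families from Lubinsky (2008). Matching lower and upper bounds through a one-dimensional profile is a standard plan in the theory of phase transitions (Alberti and Bellettini 1998).

Kim, Lee and Liang (2020) also asked how the quotient is related to classification error. For touching classes, we show that the error rate of the least squares rule, multiplied by $\lambda_N$, has a limit. The limit is zero exactly when the mixture density has no jump across $J$.

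Section 2 collects the tools. Section 3 treats polynomial kernels and then the Gaussian kernel. Section 4 compares the formulas with exactly solvable examples, and Section 5 discusses their scope.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^p$ is a bounded open set with Lipschitz boundary and diameter $D$. We write $\mathcal P_N$ for the polynomials of total degree at most $N$, $\|\cdot\|_E$ for the supremum norm on a set $E$, and $H=1_{(0,\infty)}$. Fourier transforms use the factor $e^{-it\xi}$.

### 2.1 Population Discriminants and Least Squares

Let the classes have densities $p_1,p_2$ on $\Omega$ and proportions $\pi_1,\pi_2>0$. Put

$$w=\pi_1p_1+\pi_2p_2,\qquad \eta=\pi_1p_1/w,\qquad \kappa=1/(\pi_1\pi_2).$$

We always assume that **$w$ is bounded, is bounded away from zero on compact subsets of $\Omega$, and belongs to $BV_{\rm loc}(\Omega)$**. Let $\|f\|_w^2=\int_\Omega|f|^2w$.

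For an embedding $f$, let $\Delta(f)=\mathbb E_1f-\mathbb E_2f$ and $W(f)=\pi_1\mathrm{Var}_1f+\pi_2\mathrm{Var}_2f$. The quotient $\lambda_N$ for the kernel $(1+x\cdot x')^N$ is the maximum of $\Delta^2/W$ over nonconstant $f\in\mathcal P_N$.

We recall the classical reduction to least squares. If $Y$ is the indicator of class 1, then

$$\min_d\mathbb E\,(Y-cf(X)-d)^2=c^2W(f)+\pi_1\pi_2(1-c\Delta(f))^2 .$$

The minimum over $c$ is $1/(\kappa+\Delta^2/W)$. Define $\lambda_\infty\in[0,\infty]$ by $1/(\kappa+\lambda_\infty)=\int\eta(1-\eta)w$. It is the quotient over all square integrable embeddings, and

$$
\frac1{\kappa+\lambda_N}-\frac1{\kappa+\lambda_\infty}=\mathcal E_N(\eta,w),\qquad
\mathcal E_N(u,w):=\min_{q\in\mathcal P_N}\|u-q\|_w^2. \tag{1}
$$

We denote the minimizing polynomial by $f_N$. For $u=\eta$, it is the polynomial discriminant with a particular location and scale.

### 2.2 Functions of Bounded Variation

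We use the following facts from Ambrosio, Fusco and Pallara (2000, Proposition 3.21 and Sections 3.7 and 3.11). Let $u\in BV(\Omega)\cap L^\infty$, and let $S$ be $(p-1)$-dimensional Hausdorff measure.

- Up to an $S$-null set, the jump set $J$ of $u$ is covered by countably many $C^1$ hypersurfaces. At almost every $y\in J$ there are a unit normal $n$ and one-sided traces $u^\pm,w^\pm$. With $[u]=u^+-u^-$, we have $\int_J|[u]|\,dS<\infty$ and
$$u(y+z/N)\to u^-+[u]H(z\cdot n)\quad\text{in }L^1_{\rm loc}(dz).\tag{2}$$
- On almost every line in a given direction, $u$ has bounded variation. It jumps exactly where the line meets $J$, and the one-sided limits of $u$ and $w$ there are their traces. Integrability of the variations along lines in the $p$ coordinate directions characterizes $BV$.
- The function $u$ has a bounded, compactly supported extension in $BV(\mathbb R^p)$ with $|Du|(\partial\Omega)=0$.

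For $u\in BV(\mathbb R^p)\cap L^\infty$, we also need a directional form of Poliakovsky's formula:

$$
\Lambda_N(z):=N\|u-u(\cdot-z/N)\|_2^2\to\int_J[u]^2|z\cdot n|\,dS,\qquad \Lambda_N(z)\le C|z|. \tag{3}
$$

Indeed, on a line,

$$h^{-1}\int|u(t+h)-u(t)|^2dt=\iint(1-|s-t|/h)_+\,Du(ds)\,Du(dt).$$

This is at most $2\|u\|_\infty|Du|(\mathbb R)$, and it tends to the sum of the squared jumps as $h\downarrow0$. Integration over parallel lines gives (3).

### 2.3 Bernstein–Markov Metric

Three standard estimates will be used repeatedly. First, Bernstein's lemma gives

$$|q(z)|\le e^{N|z|/r}\|q\|_{[-r,r]},\qquad z\in\mathbb C,\tag{4}$$

for univariate $q$ of degree at most $N$. Second, Legendre expansions on finitely many cubes give

$$\|q\|_E\le C_EN^p\|q\|_w,\qquad q\in\mathcal P_N,\quad E\subset\Omega\text{ compact}.\tag{5}$$

Third, fix $\alpha>0$. If $\|g_N\|_\infty=O(N^C)$ and $\hat g_N$ is supported in $\{|\zeta|\le\alpha N/(3D)\}$, then

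$$\min_{q\in\mathcal P_{\alpha N}}\|g_N-q\|_\Omega=O\big(N^C(e/3)^{\alpha N}\big).\tag{6}$$

This follows from Taylor's formula and Bernstein's inequality for band-limited functions.

For a compact set $E$ and an interior point $x$, the *Bernstein–Markov metric* (Bos, Levenberg and Waldron 2008; Burns et al. 2010) is

$$
\delta_E(x,v)=\sup\Big\{\tfrac1m|\partial_v\arccos q(x)|:\ m\ge1,\ q\in\mathcal P_m\text{ real},\ \|q\|_E<1\Big\}.
$$

It satisfies

$$
|\partial_vq(x)|\le N\delta_E(x,v)\|q\|_E\quad(q\in\mathcal P_N),\qquad
\delta_E(x,v)=\limsup_{N\to\infty}\max_{q\in\mathcal P_N,\,\|q\|_E\le1}\frac{|\partial_vq(x)|}{N}. \tag{7}
$$

The inequality is immediate. For the equality, differentiate the polynomials $\cos(k\arccos q)$ along integers $k\to\infty$ for which $k\arccos q(x)\to\arccos q(x)$ modulo $2\pi$.

Write $\delta=\delta_{\overline\Omega}$. It is a norm in $v$. By (4) and (7) it is at most $C|v|$ locally in $x$, and linear polynomials show that $\delta(x,v)\ge|v|/D$. We define the dual norm and the associated surface measure by

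$$\delta^*(x,\zeta)=\max\{\zeta\cdot v:\delta(x,v)\le1\},\qquad dS_\Omega=\delta^*(y,n)\,dS\le D\,dS .$$

The next two lemmas supply the local control that we need.

**Lemma 2.1.** *Given $x_0\in\Omega$ and $\varepsilon>0$, there are a compact $E\subset\Omega$ and an open ball $U\subset E$ about $x_0$ such that $\delta_E(x',v)\le(1+\varepsilon)\delta(x,v)$ for all $x,x'\in U$ and all $v$. In particular, $\delta$ and $\delta^*$ are continuous.*

*Proof.* Call $v$ inward at $y\in\overline\Omega$ if $y'+tv'\in\Omega$ for all $(y',v',t)$ near $(y,v,0)$ with $y'\in\overline\Omega$ and $t>0$. This is an open condition. The inward vectors at $y$ form a convex set, which is nonempty by the Lipschitz assumption and is all of $\mathbb R^p$ when $y\in\Omega$. A partition of unity and compactness therefore give $c>0$ and a continuous field $F_0$, vanishing on a closed ball $B\subset\Omega$ about $x_0$, such that

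$$y+t(F_0(y)+z)\in\Omega\qquad(y\in\overline\Omega,\ |z|\le3c,\ 0<t\le c).$$

Choose a polynomial field $F$ of degree at most $m$, where $m\ge1$, with $|F-F_0|\le c$ on $\overline\Omega$. For small $t$, put

$$\Phi_z(y)=y+t(F(y)+z),\qquad E=B\cup\bigcup_{|z|\le2c}\Phi_z(\overline\Omega).$$

Then $E$ is a compact subset of $\Omega$. Let $U\subset B$ be the ball of radius $ct/2$ about $x_0$. For $x,x'\in U$, some $z$ with $|z|\le2c$ satisfies $\Phi_z(x)=x'$.

Let $q\in\mathcal P_N$ with $\|q\|_E\le1$, and expand

$$q(y+\tau(F(y)+z))=\sum_k\tau^kc_k(y),\qquad \deg c_k\le N+km.$$

Apply (4) in each coordinate of a cube in $B$, and then Cauchy's estimate on $|\tau|=1$. This gives $\|c_k\|_\Omega\le C^N$ with $C$ independent of $t$. Take $t\le1/2$ with $Ct^{\varepsilon/m}\le1/2$. Truncating at $k\le\varepsilon N/m$ shows that $q\circ\Phi_z$ is within $2^{1-N}$ of $\mathcal P_{(1+\varepsilon)N}$ on $\Omega$. The remainder has degree at most $(m+1)N$. Applying (7) to both parts and letting $N\to\infty$, we obtain

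$$\delta_E\big(x',(I+tDF(x))v\big)\le(1+\varepsilon)\delta(x,v).$$

Hence $\delta_E(x',v)\le(1+\varepsilon)(1+O(t))\delta(x,v)$, which gives the claim after adjusting $\varepsilon$ and $t$. Continuity follows because $\delta\le\delta_E$. ∎

**Lemma 2.2.** *If $\sigma>\delta(x_0,v)$, there are a compact $E'\subset\Omega$ and $r>0$ such that, for all $N$ and all real $q\in\mathcal P_N$,*

$$|q(x+isv)|\le e^{\sigma N|s|}\|q\|_{E'}\qquad(|x-x_0|\le r,\ -r\le s\le r).$$

*Proof.* Take $\delta(x_0,v)<\sigma_1<\sigma$. Lemma 2.1 gives $E$ and a ball $U$ of radius $2r$ on which $\delta_E(\cdot,v)\le\sigma_1$. Let $E'\subset\Omega$ be a compact neighborhood of $E$, and suppose $\|q\|_{E'}\le1$. By (4) and Cauchy's estimate on a circle of radius $k/N$, we have $\|\partial_v^kq\|_E\le(C_1N)^k$ for all $k\ge1$.

Fix $x$ with $|x-x_0|\le r$. Let $\chi(y)=(1-|y-x|^2/(2D^2))^m$, with $m$ so large that $\chi\le\sigma_1/C_1$ on $E\setminus U$. The polynomials $h_k=\chi^k\partial_v^kq$ have degree at most $N+2mk$. On $E\setminus U$ they satisfy $|h_k|\le(\sigma_1N)^k$. On $U$, the identity $h_{k+1}=\chi\,\partial_vh_k-k(\partial_v\chi)h_k$ and (7) give

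$$|h_{k+1}|\le(\sigma_1N+C_2k)\|h_k\|_E .$$

By induction, $|\partial_v^kq(x)|=|h_k(x)|\le\prod_{j<k}(\sigma_1N+C_2j)$. Taylor's series now yields

$$|q(x+isv)|\le(1-C_2|s|)^{-\sigma_1N/C_2}\le e^{\sigma N|s|}$$

for small $|s|$, uniformly in $x$ and $N$. ∎

## 3 Kernel Discriminant Analysis at a Class Boundary

### 3.1 Polynomial Discriminant

We first solve a model problem on the line. We then show that a polynomial discriminant solves this problem across almost every point of the boundary.

#### 3.1.1 Band-Limited Discriminant in One-Dimensional Setting

Let $\mathcal B_\sigma$ consist of the entire functions with $|G(z)|\le Ce^{\sigma|\operatorname{Im}z|}$ for some $C$. Equivalently, these are the bounded functions with Fourier support in $[-\sigma,\sigma]$. Let $PW_\sigma=\mathcal B_\sigma\cap L^2(\mathbb R)$.

For $a,b>0$, let $\rho_{a,b}$ equal $a$ on $t<0$ and $b$ on $t>0$. We minimize $\int\rho_{a,b}|H-G|^2$ over $G\in\mathcal B_1$. The answer involves

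$$M(a,b)=\frac{ab\log(a/b)}{a-b},\qquad M(a,a)=a,$$

which is the reciprocal of the logarithmic mean of $1/a$ and $1/b$. It lies between $a$ and $b$.

Suppose $a\ne b$. Define $\beta$ by $e^{2\pi\beta}=a/b$, and let

$$Z(\xi)=\Big(\frac{\xi-1}{\xi+1}\Big)^{i\beta},\qquad \xi\in\mathbb C\setminus[-1,1],\quad Z(\infty)=1.$$

This function is bounded. Its boundary values on $(-1,1)$ from above and below are $\sqrt{b/a}$ and $\sqrt{a/b}$, respectively, times $((1-\xi)/(1+\xi))^{i\beta}$. Put

$$
F_+(\xi)=\frac{a-\sqrt{ab}\,Z(\xi)}{(a-b)\,i\xi}\quad(\operatorname{Im}\xi<0),\qquad
F_-(\xi)=\frac{\sqrt{ab}\,Z(\xi)-b}{(a-b)\,i\xi}\quad(\operatorname{Im}\xi>0).
$$

Each numerator continues analytically across $0$ and vanishes there. Thus $|F_\pm(\xi)|\le C/(1+|\xi|)$. By the Paley–Wiener theorem, $F_+$ and $F_-$ are the Fourier transforms of $L^2$ functions supported on $t>0$ and $t<0$, respectively. Let $R=R_{a,b}$ be the sum of these two functions. Then $\hat R=F_++F_-$ and $\widehat{\rho_{a,b}R}=bF_++aF_-$, so

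$$
\hat R=\frac1{i\xi},\quad \widehat{\rho_{a,b}R}=\frac{\sqrt{ab}\,Z}{i\xi}\quad\text{for }|\xi|>1,\qquad
\widehat{\rho_{a,b}R}=0\quad\text{for }|\xi|<1 .
$$

The first identity shows that $G_{a,b}=H-R$ has Fourier support in $[-1,1]$. As it lies in $L^\infty+L^2$, it belongs to $\mathcal B_1$. The last identity says that $\rho_{a,b}R$ is orthogonal to $PW_1$. Hence $G_{a,b}$ is the unique minimizer, and in particular it is real. Plancherel's formula, the substitution $s=1/\xi$ and the beta integral give

$$
\int\rho_{a,b}R^2=\frac{\sqrt{ab}}{2\pi}\int_{-1}^1\Big(\frac{1-s}{1+s}\Big)^{i\beta}ds
=\frac{\sqrt{ab}\,\beta}{\sinh\pi\beta}=\frac{M(a,b)}\pi. \tag{8}
$$

Also, $sF_-(is)=-s\int_{-\infty}^0G_{a,b}(t)e^{st}dt\to-G_{a,b}(0)$ as $s\to\infty$. Therefore

$$G_{a,b}(0)=\frac{\sqrt b}{\sqrt a+\sqrt b}.\tag{9}$$

For $a=b$, take $\hat R=1_{\{|\xi|>1\}}/(i\xi)$. Then $G_{a,a}(t)=\frac12+\frac1\pi\int_0^t\frac{\sin s}{s}ds$, and the values in (8) and (9) remain valid.

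Every $g\in PW_\sigma$ satisfies $|g(0)|^2\le(\sigma/\pi)\|g\|_2^2$. Rescaling and orthogonality thus give, for all $G\in\mathcal B_\sigma$,

$$
\int\rho_{a,b}|H-G|^2\ge\frac{M(a,b)}{\pi\sigma}+\frac\pi\sigma\min(a,b)\,|G(0)-G_{a,b}(0)|^2. \tag{10}
$$

#### 3.1.2 Boundary Layers in Multi-Dimensional Setting

Two lemmas connect polynomials with the model problem. The first extracts a band-limited profile from a sequence of polynomials.

**Lemma 3.1.** *Let $G_N$ be entire, with $|G_N(z)|\le N^Ce^{\sigma|\operatorname{Im}z|}$ for $|z|\le rN$. Suppose $\|G_N\|_{L^2(t-1,t+1)}\le C_0$ for real $|t|\le rN-1$, where $C_0\ge1$. Then a subsequence converges locally uniformly to a function $G$ with $|G(z)|\le C_0e^{\sigma(|\operatorname{Im}z|+1)}$.*

*Proof.* The function $\log\|G_N(z+\cdot)\|_{L^2(-1,1)}-\sigma\operatorname{Im}z$ is subharmonic on the upper half-disc of radius $rN-1$. It is at most $\log C_0$ on the diameter and at most $O(\log N)$ on the arc. For bounded $z$, the arc has harmonic measure $O(1/N)$. Treating the lower half-disc in the same way, we obtain

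$$\|G_N(z+\cdot)\|_{L^2(-1,1)}\le(1+o(1))C_0e^{\sigma|\operatorname{Im}z|}$$

locally uniformly. The sub-mean inequality for $|G_N|^2$ on unit discs and Montel's theorem finish the proof. ∎

The second lemma realizes profiles by polynomials. Let $\Sigma$ be an entire $C^1$ graph in a direction $v$, with its normal oriented so that $v\cdot n>0$. Every point of $\mathbb R^p$ is uniquely $x=y+tv$ with $y\in\Sigma$. Write $\ell(x)=t$. Then

$$\nabla\ell=\frac{n}{v\cdot n},\qquad dx=d\nu(y)\,dt,\qquad d\nu=(v\cdot n)\,dS.$$

The map $(L_N\Psi)(y+tv)=\sqrt N\,\Psi(y,Nt)$ is unitary from $L^2(d\nu\,dt)$ onto $L^2(\mathbb R^p)$.

**Lemma 3.2.** *Let $\Gamma\subset\Sigma\cap\Omega$ be compact, with $\tau\,\delta^*(y,\nabla\ell(y))<1$ on $\Gamma$. If $\Psi\in L^2(\Gamma\times\mathbb R)$ and $\Psi(y,\cdot)\in PW_\tau$ for almost every $y$, then the distance from $L_N\Psi$ to $\mathcal P_N$ in $L^2(\Omega)$ tends to zero.*

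*Proof.* We allow complex coefficients, since real parts can be taken at the end. The functions $\Psi$ for which the conclusion holds form a closed subspace. By compactness and partitions of unity, it suffices to fix $(y_0,\xi_0)\in\Gamma\times[-\tau,\tau]$ and treat $\Psi=a(y)\psi(t)$. Here $a\in C_c(\Sigma)$ and $\hat\psi\in C_c^\infty$ are supported sufficiently near $y_0$ and $\xi_0$.

The unit ball of $\delta^*(y_0,\cdot)$ is the closed convex hull of the vectors $m^{-1}\nabla\arccos q(y_0)$ in the definition of $\delta$. The vector $\xi_0\nabla\ell(y_0)$ lies in its interior. It therefore equals $\nabla\Theta(y_0)$ for a finite sum

$$\Theta=\sum_j\frac{s_j}{m_j}\arccos q_j,\qquad q_j\in\mathcal P_{m_j},\quad\|q_j\|_{\overline\Omega}<1,\quad s_j\ge0,\quad s:=\sum_js_j<1 .$$

In terms of Chebyshev polynomials,

$$e^{ik\arccos q_j}=T_k(q_j)+i\sqrt{1-q_j^2}\;U_{k-1}(q_j),$$

and both $T_k(q_j)$ and $U_{k-1}(q_j)$ are bounded on $\overline\Omega$ uniformly in $k$. Take $k=\lfloor Ns_j/m_j\rfloor$. The square roots and the leftover factors $e^{i\theta\arccos q_j}$, $0\le\theta\le1$, form a compact subset of $C(\overline\Omega)$. They can thus be approximated uniformly with degree $o(N)$. Consequently $e^{iN\Theta}$ is within $o(1)$ of $\mathcal P_{sN+o(N)}$, uniformly on $\Omega$.

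Extend $\Theta$ smoothly to $\mathbb R^p$. Put $\alpha=(1-s)/2$ and $c=\alpha/(6D)$. Choose a Schwartz function $\varphi$ with $\hat\varphi=1$ for $|\zeta|\le c$ and $\hat\varphi=0$ for $|\zeta|\ge2c$, and let $\varphi_N=N^p\varphi(N\cdot)$. We take the supports of $a$ and $\hat\psi$ so small that $|\xi\nabla\ell(y)-\nabla\Theta(y)|\le c$ on their product.

Let $g_N=e^{-iN\Theta}L_N\Psi$. For fixed $z$, dominated convergence gives

$$
L_N^{-1}\big[e^{iN\Theta}g_N(\cdot-z/N)\big]\to e^{iz\cdot\nabla\Theta(y)}\,a(y)\,\psi(t-z\cdot\nabla\ell(y))
$$

in $L^2(d\nu\,dt)$. The norm of the left side is always $\|\Psi\|$, so we may integrate against $\varphi(z)\,dz$. On the right, this multiplies $\hat\psi(\xi)$ by $\hat\varphi(\xi\nabla\ell-\nabla\Theta)=1$. Hence

$$\|e^{iN\Theta}(\varphi_N*g_N)-L_N\Psi\|_2\to0 .$$

The functions $\varphi_N*g_N$ are bounded in $L^2$, and by (6) they are uniformly within $o(1)$ of $\mathcal P_{\alpha N}$ on $\Omega$. Since $s+\alpha<1$, the product of the two polynomial approximations lies in $\mathcal P_N$ for large $N$. ∎

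Now fix a real $u\in BV(\Omega)\cap L^\infty$ with jump set $J$, and define

$$
\mathcal I(u,w)=\frac1\pi\int_J[u]^2M(w^-,w^+)\,dS_\Omega,\qquad
u^*=\frac{\sqrt{w^+}\,u^++\sqrt{w^-}\,u^-}{\sqrt{w^+}+\sqrt{w^-}} . \tag{11}
$$

We abbreviate $\mathcal I=\mathcal I(u,w)$, $\mathcal E_N=\mathcal E_N(u,w)$ and $M=M(w^-,w^+)$.

The bandwidths in Lemmas 2.2 and 3.2 agree if we cross the boundary in the right direction. At a point $y_0$ of a $C^1$ hypersurface, choose $v$ with $\delta(y_0,v)=1$ and $v\cdot n=\delta^*(y_0,n)$. The surface is locally a graph in direction $v$, and $\delta^*(y_0,\nabla\ell)=1$.

Let $0<\varepsilon<1/2$ and $\sigma=1+\varepsilon$. By continuity of the metric and inner regularity, there are finitely many disjoint compact sets $\Gamma_i\subset J$, each in a graph with direction $v_i$, such that

$$
\int_{J\setminus\bigcup\Gamma_i}[u]^2dS<\varepsilon,\qquad \delta(y,v_i)<\sigma,\quad\delta^*(y,\nabla\ell_i)<\sigma\quad\text{on }\Gamma_i. \tag{12}
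$$

Since $v_i\cdot\nabla\ell_i=1$, the density $dS_\Omega/d\nu_i=\delta^*(y,\nabla\ell_i)$ lies between $1/\sigma$ and $\sigma$. Thus, for bounded $g$,

$$
\sum_i\int_{\Gamma_i}g\,[u]^2d\nu_i=\int_Jg\,[u]^2dS_\Omega+O(\varepsilon)\|g\|_\infty. \tag{13}
$$

Fix $r>0$ so that the tubes $\{y+tv_i:y\in\Gamma_i,\ |t|\le r\}$ are disjoint and lie in $\Omega$.

#### 3.1.3 Lower Bound

For $y\in\Gamma_i$, let

$$A_N(y)=\int_{-rN}^{rN}\big(w\,|u-f_N|^2\big)(y+tv_i/N)\,dt,$$

so that $N\mathcal E_N\ge\sum_i\int_{\Gamma_i}A_N\,d\nu_i$. For $y\in J$, let

$$B_N(y)=\min(w^-,w^+)\,\min\{[u]^2,\ |f_N(y)-u^*(y)|^2\}.$$

We claim that, for almost every $y\in\Gamma_i$,

$$\liminf_{N\to\infty}\,(A_N-B_N)\ge\frac{[u]^2M}{\pi\sigma}.\tag{14}$$

Assume that the lower limit is finite, and pass to a subsequence attaining it. Put

$$G_N(z)=\frac{f_N(y+zv_i/N)-u^-}{[u]} .$$

Since $\|f_N\|_w\le\|u\|_w$, the growth condition of Lemma 3.1 follows from (5), (12) and Lemma 2.2, with a smaller $r$ if necessary. Its local $L^2$ condition holds because $A_N(y)$ and $u$ are bounded and $w$ is bounded below on the tube. A further subsequence therefore converges to some $G\in\mathcal B_\sigma$. Along it, Fatou's lemma gives

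$$\liminf A_N\ge[u]^2\int\rho_{w^-,w^+}|H-G|^2 .$$

By (9), $f_N(y)-u^*(y)\to[u]\,(G(0)-G_{w^-,w^+}(0))$. Since $\pi/\sigma>1$, inequality (10) proves (14).

We have $B_N\le\|w\|_\infty[u]^2$, so Fatou's lemma applies again, now in $y$. Using (13) and letting $\varepsilon\to0$, we obtain

$$\liminf_{N\to\infty}\Big(N\mathcal E_N-\int_JB_N\,dS_\Omega\Big)\ge\mathcal I.\tag{15}$$

#### 3.1.4 Upper Bound

We start from a crude approximation and correct it near $J$. Extend $u$ as in Section 2.2. After multiplication by a smooth cutoff equal to 1 on $\overline\Omega$, the jump set $\tilde J$ of the extension satisfies $\int_{\tilde J\setminus\Omega}[u]^2dS<\varepsilon$.

Fix a real radial Schwartz function $\varphi$, independent of $\varepsilon$, with integral 1 and Fourier support in $|\zeta|\le1/(3D)$. Let

$$r_N=\sqrt N\,(u-\varphi_N*u),\qquad \psi(t)=H(t)-\int\varphi(z)H(t-z_1)\,dz .$$

Polarization gives

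$$\|r_N\|_2^2=\frac12\iint\varphi(z)\varphi(z')\{\Lambda_N(z)+\Lambda_N(z')-\Lambda_N(z-z')\}\,dz\,dz' .$$

The same identity holds for $\|\psi\|_2^2$ with $|z_1|$ in place of $\Lambda_N(z)$. By (3) and rotation invariance,

$$\|r_N\|_2^2\to\|\psi\|_2^2\int_{\tilde J}[u]^2dS.\tag{16}$$

Let $L_N^i$ be the layer map of the $i$th graph. On $\Gamma_i\times\mathbb R$, put $\Psi_i(y,t)=[u]\,\psi(t\,v_i\cdot n)$, so that $\|\Psi_i\|^2=\|\psi\|_2^2\int_{\Gamma_i}[u]^2dS$. By (2) and the one-sided limits along lines, $(L_N^i)^{-1}r_N\to\Psi_i$ almost everywhere on $\Gamma_i\times\mathbb R$. The sequence is bounded in $L^2$, so it also converges weakly there.

The mass of each layer outside its tube tends to zero, so different layers are asymptotically orthogonal. Expanding the square and using (16), we find

$$
\lim_{N\to\infty}\Big\|r_N-\sum_iL_N^i\Psi_i\Big\|_2^2=\|\psi\|_2^2\int_{\tilde J\setminus\bigcup\Gamma_i}[u]^2dS\le2\varepsilon\|\psi\|_2^2. \tag{17}
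$$

We now replace $\Psi_i$ by the optimal residual

$$R_i(y,t)=[u]\,R_{w^-,w^+}(t/\sigma).$$

It is square integrable on $\Gamma_i\times\mathbb R$ by (8). The function $H(t)-\psi(t\,v_i\cdot n)$ has bandwidth at most $|v_i|/(3D)\le\sigma/3\le1/\sigma$. Thus $(\Psi_i-R_i)(y,\cdot)\in PW_{1/\sigma}$. By (12) and Lemma 3.2, $L_N^i(\Psi_i-R_i)$ is within $o(1)$ of $\mathcal P_N$ in $L^2(\Omega)$. By (6), so is $\sqrt N\,\varphi_N*u$.

Together with (17), this gives polynomials $q_N\in\mathcal P_N$ such that

$$
\limsup_{N\to\infty}\big\|\sqrt N(u-q_N)-\mathcal R_N\big\|_w\le C\sqrt\varepsilon,\qquad \mathcal R_N=\sum_iL_N^iR_i. \tag{18}
$$

Dominated convergence, (8) and (13) show that

$$\|\mathcal R_N\|_w^2\to\frac\sigma\pi\sum_i\int_{\Gamma_i}[u]^2M\,d\nu_i=\mathcal I+O(\varepsilon).\tag{19}$$

Letting $\varepsilon\to0$ gives $\limsup N\mathcal E_N\le\mathcal I$. Comparison with (15) yields both $N\mathcal E_N\to\mathcal I$ and $\int_JB_N\,dS_\Omega\to0$. We have proved the main approximation result.

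**Theorem 3.3.** *Let $\Omega\subset\mathbb R^p$ be a bounded open set with Lipschitz boundary. Let $w\in BV_{\rm loc}(\Omega)$ be bounded and locally bounded away from zero. For every real $u\in BV(\Omega)\cap L^\infty$ with jump set $J$:*

*(i) The error of best approximation satisfies*

$$\lim_{N\to\infty}N\min_{q\in\mathcal P_N}\int_\Omega|u-q|^2w=\frac1\pi\int_J(u^+-u^-)^2\,M(w^-,w^+)\,\delta^*(y,n)\,dS .$$

*(ii) On $J$, the best approximations converge in measure, with respect to $[u]^2dS_\Omega$, to the average $u^*$ in (11), which weights the two traces of $u$ by the square roots of the traces of $w$.*

#### 3.1.5 Rayleigh Quotient and Error Rate

By (1), Theorem 3.3 with $u=\eta$ determines the behavior of $\lambda_N$. We derive two further facts for disjoint classes, that is, for $\eta=1_A$.

First, suppose $1_A\in BV(\Omega)$. Let $\mathrm{err}_N$ be the error rate of the rule that chooses class 1 when $f_N>1/2$. Apart from ties, an error occurs when $(2\eta-1)(\eta-f_N)>1/2$. For $c>0$, define

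$$\mathcal T_c(a,b)=\int\rho_{a,b}(t)\,1\{\operatorname{sgn}(t)R_{a,b}(t)>c\}\,dt\le\frac{M(a,b)}{\pi c^2}.$$

It is continuous in $c$, because $G_{a,b}$ is entire and nonconstant. By (9), $\mathcal T_{1/2}(a,b)>0$ for $a\ne b$. Since the sine integral has the sign of its argument, $\mathcal T_{1/2}(a,a)=0$.

Orthogonality gives $\|q_N-f_N\|_w^2=\|\eta-q_N\|_w^2-\mathcal E_N$. Hence (18), (19) and Theorem 3.3 imply

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\big\|\sqrt N(\eta-f_N)-\mathcal R_N\big\|_w=0.\tag{20}$$

This remains true if each layer in $\mathcal R_N$ is cut off outside its tube, which we now do. On $\Gamma_i\times\mathbb R$, we have $(2\eta(y+tv_i/N)-1)[\eta]\to\operatorname{sgn}t$ almost everywhere. Dominated convergence gives

$$N\,\mathbb P\big\{(2\eta-1)\mathcal R_N/\sqrt N>c\big\}\to\sigma\sum_i\int_{\Gamma_i}\mathcal T_c(w^-,w^+)\,d\nu_i .$$

Take $c=1/2\pm\theta$ with small $\theta>0$. By Chebyshev's inequality, (20) and (13), all limit points of $N\,\mathrm{err}_N$ lie between the two integrals $\int_J\mathcal T_{1/2\pm\theta}\,dS_\Omega$. Letting $\theta\to0$ identifies the limit.

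Second, we show that linear growth forces locally finite perimeter. Let $A$ be merely measurable, and suppose $\liminf N\mathcal E_N<\infty$. Take cubes $Q\Subset Q'\Subset\Omega$ and a coordinate direction. For lines $l$ in that direction,

$$h(l)=\liminf_{N\to\infty}N\int_{l\cap Q'}|1_A-f_N|^2$$

is integrable by Fatou's lemma. Fix $l$ with $h(l)<\infty$ and a subsequence attaining the lower limit.

If $1_A$ has essential variation at least $k$ on $l\cap Q$, there are $k$ disjoint closed intervals on each of which it is not almost everywhere constant. For large $N$, each contains a point where $f_N=1/2$. Choose disjoint neighborhoods of these intervals. Suppose that one of them contributes at most 1 to $N\int|1_A-f_N|^2$ along a subsequence. Rescale by $N$ about its crossing point. By (4), (5) and Lemma 3.1, we obtain a limit $G$ with $G(0)=1/2$ and $|G'|\le C$ on $\mathbb R$, where $C$ depends only on the cubes. Then $|G-1/2|\le1/4$ on an interval of fixed length.

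Each neighborhood therefore contributes at least a fixed $c_0>0$ in the limit, and $k\le h(l)/c_0$. The slicing criterion gives $1_A\in BV(Q)$. These conclusions are collected below.

**Theorem 3.4.** *Suppose $\eta\in BV(\Omega)$, and let $\mathcal I=\mathcal I(\eta,w)$.*

*(i) If the classes overlap, so that $\lambda_\infty<\infty$, then $N(\lambda_\infty-\lambda_N)\to(\kappa+\lambda_\infty)^2\,\mathcal I$.*

*(ii) If $\eta=1_A$, then*

$$\frac N{\lambda_N}\to\mathcal I=\frac1\pi\int_JM(w^-,w^+)\,dS_\Omega,\qquad
N\,\mathrm{err}_N\to\int_J\mathcal T_{1/2}(w^-,w^+)\,dS_\Omega .$$

*When $S(J)>0$, the product $\lambda_N\,\mathrm{err}_N$ thus has a finite limit. It is zero if and only if $w^+=w^-$ almost everywhere on $J$.*

*In contrast, if $\eta=1_A$ and $A$ does not have locally finite perimeter in $\Omega$, then $\lambda_N=o(N)$.*

### 3.2 Gaussian Discriminant

Let $\mathcal H_\omega$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/(2\omega^2))$. It is dense in $L^2(w)$, so the supremum of its unpenalized quotient is $\lambda_\infty$. Consider the ridge version

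$$\lambda_{\omega,\gamma}=\sup_{f\in\mathcal H_\omega\setminus\{0\}}\frac{\Delta(f)^2}{W(f)+\gamma\|f\|_{\mathcal H_\omega}^2}.$$

The calculation leading to (1) gives

$$\frac1{\kappa+\lambda_{\omega,\gamma}}-\frac1{\kappa+\lambda_\infty}=\mathcal G_\gamma:=\inf_{f,d}\big\{\|\eta-f-d\|_w^2+\gamma\|f\|_{\mathcal H_\omega}^2\big\}.$$

Gaussian kernel regression is known to become polynomial as the bandwidth tends to infinity (Barthelmé et al. 2023). Here the bandwidth is fixed and $\gamma\to0$. The role of the degree is played by

$$N_\gamma=\frac{\log(1/\gamma)}{\log\log(1/\gamma)} .$$

If $N\sim cN_\gamma$, then $C^NN^N=\gamma^{-c+o(1)}$ for every fixed $C>0$. We use the feature map $g(x)x^{\mathbf j}/(\omega^{|\mathbf j|}\sqrt{\mathbf j!})$, indexed by multi-indices $\mathbf j$, where $g(x)=e^{-|x|^2/(2\omega^2)}$.

For an upper bound, take $N=\lfloor(1-\varepsilon)N_\gamma\rfloor$. Let $q=\sum c_{\mathbf j}x^{\mathbf j}$ be the best approximation in $\mathcal P_N$ to $\eta/g$ with weight $wg^2$. Since $M$ is homogeneous of degree one, $\mathcal I(\eta/g,wg^2)=\mathcal I(\eta,w)=\mathcal I$. Theorem 3.3 gives

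$$\|\eta-gq\|_w^2=(\mathcal I+o(1))/N.$$

By (4), (5) and Cauchy's estimate, $|c_{\mathbf j}|\le C^N$. Therefore

$$\gamma\|gq\|_{\mathcal H_\omega}^2\le\gamma\sum_{\mathbf j}c_{\mathbf j}^2\,\mathbf j!\,\omega^{2|\mathbf j|}\le\gamma^{\varepsilon+o(1)},$$

and $\limsup N_\gamma\mathcal G_\gamma\le\mathcal I/(1-\varepsilon)$.

For a lower bound, we may restrict the infimum to $\gamma\|f\|_{\mathcal H_\omega}^2\le1$. The feature map and the Cauchy–Schwarz inequality show that $f$ is entire, with $|f(z)|\le\gamma^{-1/2}e^{|z|^2/\omega^2}$. Take $N=\lceil(1+\varepsilon)N_\gamma\rceil$, and apply Cauchy's estimate to $\tau\mapsto f(\tau x)$ on $|\tau|=\sqrt N$. Uniformly on $\Omega$, the function $f+d$ is then within

$$\gamma^{-1/2}C^NN^{-N/2}=\gamma^{\varepsilon/2+o(1)}$$

of its Taylor polynomial of degree $N$. Thus $\sqrt{\mathcal G_\gamma}\ge\sqrt{\mathcal E_N(\eta,w)}-\gamma^{\varepsilon/2+o(1)}$, and $\liminf N_\gamma\mathcal G_\gamma\ge\mathcal I/(1+\varepsilon)$. Letting $\varepsilon\to0$ proves the Gaussian counterpart of Theorem 3.4.

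**Theorem 3.5.** *Suppose $\eta\in BV(\Omega)$. For every fixed $\omega>0$, as $\gamma\to0$,*

$$\frac1{\kappa+\lambda_{\omega,\gamma}}-\frac1{\kappa+\lambda_\infty}=\big(\mathcal I(\eta,w)+o(1)\big)\frac{\log\log(1/\gamma)}{\log(1/\gamma)} .$$

*In particular, $N_\gamma/\lambda_{\omega,\gamma}\to\mathcal I(\eta,w)$ for disjoint classes.*

The constant $\mathcal I$ is invariant under invertible affine transformations of the data, because $\lambda_N$ is. The leading term for the Gaussian kernel inherits this invariance, although the kernel is defined through Euclidean distance.

## 4 Examples

When $\Omega$ is convex and symmetric about the origin, with polar body $\Omega^\circ$, the metric is explicit (Burns et al. 2010, Proposition 3.1 and equation (3.7)):

$$\delta(x,v)=\sup_{\zeta\in\Omega^\circ}\frac{|\zeta\cdot v|}{\sqrt{1-(\zeta\cdot x)^2}} .$$

Taking duals gives $\delta^*(x,n)=\sqrt{1-(x\cdot n)^2}$ on the unit ball, and $\delta^*(x,n)=\sum_i|n_i|\sqrt{1-x_i^2}$ on the cube $(-1,1)^p$. We consider two partitions of the square, with each class uniform on its part.

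**Scenario 1: the boundary $x_1=0$.** With equal proportions, $w=1/4$ and $S_\Omega(J)=2$. Theorem 3.4 gives $\lambda_N\sim2\pi N$.

This can be checked directly. Let $c_k=\binom{2k}k4^{-k}$. The squared orthonormal Legendre coefficient of $\operatorname{sgn}x_1$ at degree $2k-1$ is $c_{k-1}^2-c_k^2$. By (1), $\lambda_{2k}=4/c_k^2-4\sim4\pi k$.

With unequal proportions, $\lambda_N\sim\pi N/M(\pi_1,\pi_2)$. For $\pi_1=0.9$, Theorem 3.3(ii) gives the limiting boundary value $3/4$. Solving the normal equations for $N=1,2,3,4$ gives $0.69$, $0.79$, $0.73$ and $0.77$.

**Scenario 2: the boundary $x_1=x_2$.** With equal proportions,

$$S_\Omega(J)=2\int_{-1}^1\sqrt{1-t^2}\,dt=\pi,$$

so $\lambda_N\sim4N$. The only nonzero tensor Legendre coefficients of $\operatorname{sgn}(x_1-x_2)$ have indices $(j,j+1)$ and $(j+1,j)$. Each has square $1/((2j+1)(2j+3))$. Summing the tail shows that $\lambda_N=4N$ exactly for even $N$.

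Table 1: Exact Rayleigh quotients and their asymptotes for equal proportions.

| $N$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Scenario 1, $\lambda_N$ | 12.00 | 24.44 | 36.96 | 49.50 | 62.05 |
| Asymptote $2\pi N$ | 12.57 | 25.13 | 37.70 | 50.27 | 62.83 |
| Scenario 2, $\lambda_N=4N$ | 8 | 16 | 24 | 32 | 40 |

The two slopes differ by the factor $\pi/2$, whereas the Euclidean lengths differ by $\sqrt2$. The theorem also applies where no exact expansion is available. On the square,

$$dS_\Omega=\sqrt{1-x_1^2}\,|dx_2|+\sqrt{1-x_2^2}\,|dx_1|.$$

For example, uniform data separated by the circle of radius $r<1$ about the origin have

$$\frac N{\lambda_N}\to\frac2\pi\int_0^r\sqrt{1-r^2+t^2}\,dt .$$

## 5 Discussion

When two classes touch, the slope of the Rayleigh quotient identifies a weighted perimeter of their common boundary. Only the jumps of the posterior contribute at order $1/N$. The density away from the boundary matters only through its support, which sets the local resolution of polynomials.

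This has consequences for the choice of degree. A quotient that keeps growing linearly need not mean that the decision boundary is still improving. In both balanced scenarios of Section 4, the linear discriminant already classifies perfectly, and higher degrees only sharpen the transition of the embedding. When the density jumps across the boundary, the embedding there is pulled toward the label of the denser side, and the least squares rule has an error rate of exact order $1/N$.

Our results are population limits without remainder estimates, and the Gaussian limit can be expected to set in slowly. They assume bounded support, so normal classes are not covered. We have also left open the case of a perimeter that is locally finite but diverges near $\partial\Omega$. It remains to determine how fast the degree may grow with the sample size if the empirical quotient is to estimate $\mathcal I$.
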